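# When does the empirical geodesic graph become CAT(0)? The square-root threshold and its limit law in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical geodesic graph of a data set is the union of all shortest paths when each distance is raised to the power $1-\alpha$. Kobayashi and Wynn showed that below a data-dependent value $\alpha^*$ this graph is the minimum spanning tree, and hence a CAT(0) space. We determine the size of $\alpha^*$ for $n$ independent observations from a positive Lipschitz density on a convex body in $\mathbb R^d$. In every dimension $d\ge2$, $|\alpha^*|$ has order $\sqrt n$, up to a power of $\log n$. In the plane, $|\alpha^*|/\sqrt n$ converges to the Fréchet law $\exp(-c/t^2)$, and the number of surviving cycles is asymptotically Poisson. The constant $c$ depends on neither the density nor its support. For $d\ge3$ the limit law is proved only under an explicit hypothesis on continuum percolation.

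**Keywords:** geodesic graph, CAT(0), minimum spanning tree, Fermat distance, continuum percolation, Poisson approximation

## 1. Introduction

Kobayashi and Wynn (2020) proposed to treat the curvature of a data space as something to be tuned. Their main construction joins the data points by edges, gives an edge of Euclidean length $l$ the length $l^{1-\alpha}$, and keeps the edges that lie on shortest paths. As $\alpha$ decreases, cycles disappear. Their Corollary 3.3 states that for $\alpha$ below some $\alpha^*$ only the minimum spanning tree remains, so that the space is CAT(0) and intrinsic means are unique. It does not say how far $\alpha$ must be decreased, or how the answer depends on the sample size, the dimension and the distribution. These are the questions studied here. We start with an example that explains the answer, and then describe earlier work.

### 1.1. Example

Put $p=1-\alpha$ and take three points with distances $l_1<l_2<l_3$. The longest edge is a geodesic exactly when $l_1^p+l_2^p\ge l_3^p$. With $u=\log(l_3/l_2)$ and $v=\log(l_3/l_1)$, this reads
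$$e^{-pu}+e^{-pv}\ge1,\qquad 0<u<v. \tag{1}$$
The region (1) has area
$$\frac1{2p^2}\int_0^\infty-\log(1-e^{-s})\,ds=\frac{\pi^2}{12\,p^2}. \tag{2}$$
Thus a cycle survives at a large power when three of its edges are nearly tied in length. A sample of size $n$ has about $n$ triples of neighbouring points, which suggests about $n/p^2$ cycles and a threshold of order $\sqrt n$.

This count is incomplete. Short edges have almost no length once they are raised to the power $p$, so each corner of the triangle may be a whole single-linkage cluster. Near the percolation radius these clusters have all sizes, and the three tied edges can be far apart. The main work of the paper is to control these large triangles.

Table 1 summarises the results, which are stated precisely in Theorems 2.1 and 2.2.

**Table 1.** Results for a positive Lipschitz density on a convex body. The second row holds for $n^\theta\le p\le n$, with any fixed $\theta>0$.

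| | $d=2$ | $d\ge3$ |
|---|---|---|
| Size of $-\alpha^*$ | order $\sqrt n$ | between $\sqrt n$ and $\sqrt n(\log n)^C$ |
| Mean number of independent cycles | $(c_2+o(1))\,n/p^2$ | between $c\,n/p^2$ and $(\log n)^Cn/p^2$ |
| Limit of $P(-\alpha^*\le t\sqrt n)$ | $\exp(-c_2/t^2)$ | $\exp(-c_d/t^2)$, if hypothesis (H) holds |

Section 2 reduces the problem to counting triangles of clusters. Section 3 bounds their number in every dimension. Section 4 treats the small triangles, which produce the limit law, and Section 5 shows that in the plane the large ones are negligible. Section 6 combines these results. The longer proofs are in the appendices.

### 1.2. Related existing studies

Shortest paths with power-weighted Euclidean edges were studied by Howard and Newman (2001), who also connected the case $p=\infty$ with the minimum spanning tree. For fixed $p$, the rescaled path length converges to a density-weighted geodesic distance, now called the Fermat distance (Hwang et al. 2016; Groisman et al. 2022; García Trillos et al. 2023). Chazal et al. (2023) discuss the choice of $p$ and the variability caused by large values. These works do not locate the power at which the geodesic graph becomes a tree.

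For graphs with independent edge weights, large powers are known as strong disorder. The closest earlier work is that of Van Mieghem and Magdalena (2005). They studied, largely by simulation, the transition at which all shortest paths fall on a spanning tree in random graphs and lattices. Eckhoff et al. (2020) give rigorous results on strong disorder in the complete graph. In our setting the edge lengths are strongly dependent, since all of them are functions of $n$ points. Aldous et al. (2008) analysed near ties between two edges of a cycle for the Euclidean minimum spanning tree. Here we need ties between three.

Two ideas are borrowed from percolation theory. The comparison of two explorations in Appendix A goes back to Aizenman et al. (1987) and Gandolfi et al. (1988), and was developed by Cerf (2015) and Hutchcroft (2020). The improvement in the plane, from the fact that large critical clusters are sparse, is analogous to the proofs that the four-arm exponent exceeds one (see van den Berg and Nolin 2021). Standard facts on Poisson processes, including the Mecke formula and the Harris–FKG inequality, are in Last and Penrose (2017).

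## 2. Geodesic graphs, clusters and triangles

### 2.1. The CAT(0) threshold

Let $\mathcal X\subset\mathbb R^d$ consist of $n\ge3$ points with distinct pairwise distances. An *edge* $e$ is any pair of points, and $|e|$ is its Euclidean length. For $p=1-\alpha\ge1$, the geodesic graph $G^*_\alpha$ consists of the edges $e$ such that
$$|e|^p\le\sum_{g\in\Gamma}|g|^p\quad\text{for every path $\Gamma$ joining the ends of $e$.}$$
For $p\ge2$ every such edge is a Gabriel edge. One therefore obtains the same graph by starting from the Delaunay or Gabriel graph.

The graph $G^*_\alpha$ contains the minimum spanning tree $T$, because any other path between the ends of a tree edge uses a longer edge. Let $Z_n(p)$ be the number of edges of $G^*_\alpha$ outside $T$, which is its number of independent cycles. An edge that fails the displayed inequality also fails it for all larger $p$. So we may define
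$$p_n^*=1-\alpha_n^*=\max\{p\ge1: Z_n(p)>0\}.$$
A metric graph is CAT(0) exactly when it is a tree. Hence $G^*_\alpha$ is CAT(0) if and only if $p>p_n^*$.

We make the following assumption throughout.

**(A)** The dimension is $d\ge2$, and $K\subset\mathbb R^d$ is compact and convex with non-empty interior. The $n$ points are independent, with a density $f$ that is Lipschitz and strictly positive on $K$ and zero outside $K$.

In Section 4 we define a constant $c_d\in(0,\infty]$ that depends only on $d$. Fix $\theta\in(0,1/2)$.

**Theorem 2.1.** *Assume (A). There are $c,C>0$ such that, for large $n$ and all $n^\theta\le p\le n$,*
$$c\,\frac n{p^2}\le \mathrm E Z_n(p)\le(\log n)^C\,\frac n{p^2}.$$
*For every $t>0$, $\limsup_n P(p_n^*<t\sqrt n)\le\exp(-c_d/t^2)$. For every sequence $\omega_n\to\infty$,*
$$P\big(\sqrt n/\omega_n\le p_n^*\le\sqrt n\,(\log n)^C\big)\to1 .$$

**Theorem 2.2.** *Assume (A) and let $d=2$. Then $c_d<\infty$, and:*

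1. *$\mathrm EZ_n(p)=(c_d+o(1))\,n/p^2$, uniformly for $n^\theta\le p\le n$;*
2. *for every $t>0$, $Z_n(t\sqrt n)$ converges in law to a Poisson variable with mean $c_d/t^2$;*
3. *for every $t>0$, $P(-\alpha_n^*\le t\sqrt n)\to\exp(-c_d/t^2)$.*

*The same conclusions hold in any dimension $d\ge3$ in which hypothesis (H) of Section 5 is true.*

### 2.2. Clusters and regular samples

The geodesic graph is invariant under dilation, so we multiply the sample by $n^{1/d}$. It then lies in $K_n=n^{1/d}K$ and has intensity $\lambda(x)=f(n^{-1/d}x)$. Let $\Lambda$ be the measure with density $\lambda$, and let $\mathcal P$ be a Poisson process with intensity $\Lambda$. Write $\mathbb B(x,s)$ for the open ball. By convexity,
$$\Lambda(\mathbb B(x,s))\ge cs^d\qquad(x\in K_n,\ 0<s\le n^{1/d}). \tag{3}$$

The constants $c,C$ may change from line to line, and $n$ is always large. We put $\ell=\log n$, and write $U\preceq V$ when $U\le\ell^CV$.

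An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$. The process $\mathcal P$ has exactly $n$, $n-1$ or $n-2$ points, each with probability at least $c/\sqrt n$. So an event that holds w.o.p. for $\mathcal P$ also does so for samples of these sizes.

Let $G_r$ be the graph of all edges shorter than $r$. Its components are the *$r$-clusters*. For a cluster $A$ put $A^s=\bigcup_{x\in A}\mathbb B(x,s)$. The *connection radius* of two points is the infimum of the $r$ for which they share an $r$-cluster. It is the length of the longest edge on their tree path.

A tree edge of length $\tau$ joins two $\tau$-clusters $A,B$. We call this a *merge*, and label the clusters so that $\#A\le\#B$. Whenever a point is on the side $A$, its cluster at least doubles. Hence, for any weights $w\ge0$,
$$\sum_{\text{merges}}\ \sum_{x\in A}w(x)\le\log_2n\sum_{x\in\mathcal X}w(x). \tag{4}$$

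Put $h=\exp(-\ell^2)$, and fix $r_0\le1$ with $\mathrm{vol}(\mathbb B(0,r_0))\max f\le1/2$. A sample is *regular* if:

- **(R1)** every ball of radius $s\ge1$ contains at most $\ell^3s^d$ points;
- **(R2)** every tree edge is shorter than $\ell$;
- **(R3)** every $r_0$-cluster has at most $\ell^2$ points;
- **(R4)** the lengths of any two edges differ by more than $h$.

These properties hold w.o.p. Property (R1) is a Poisson tail bound in unit cubes. A tree edge of length at least $\ell$ leaves an empty ball of radius $\ell/2$ centred in $K_n$, and by (3) such a ball exists with probability at most $Cn\exp(-c\ell^d)$. Property (R3) follows by comparison with a subcritical branching process. Finally, (R4) fails with probability at most $Cn^4h$.

Let $\mathcal R=h\mathbb Z\cap[r_0/2,2\ell]$. In a regular sample, (R4) gives the following:
$$\text{for each } r\in[r_0,\ell]\text{ there is } r'\in\mathcal R\text{ with } |r'-r|\le h\text{ and } G_{r'}=G_r. \tag{5}$$

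### 2.3. Triangles of clusters

Let $0<\varepsilon\le1/3$.

**Definition 2.3.** An *$\varepsilon$-triangle* is a triple of edges with
$$\tau:=|e_1|<|e_2|<|e_3|\le e^\varepsilon\tau,\qquad\tau\le\ell,$$
for which there are three distinct $\tau$-clusters, each two of them joined by one of the edges. Its *level* is $\tau$. Its *gaps* are $u=\log(|e_3|/|e_2|)$ and $v=\log(|e_3|/|e_1|)$.

Each of the three clusters contains two ends of these edges, which may coincide.

**Lemma 2.4.** *Let the sample be regular, $p\ge n^\theta$ and $\varepsilon=\ell^3/p$. Let $e_3$ be an edge of $G^*_\alpha$ outside $T$. Let $e_2$ be the longest and $e_1$ the second longest edge on the tree path between its ends. Then $(e_1,e_2,e_3)$ is an $\varepsilon$-triangle.*

*Proof.* The $\tau$-clusters are the components of the forest of tree edges shorter than $\tau$. So removing $e_1$ and $e_2$ from the tree path leaves three pieces in three distinct $|e_1|$-clusters. By (R2), $|e_1|<|e_2|<\ell$. Since $e_3$ is a geodesic, $|e_3|^p\le|e_2|^p+n|e_1|^p$. With (R4) this gives
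$$n\,(|e_1|/|e_3|)^p\ge1-|e_2|/|e_3|\ge h/(2\ell).$$
Hence $(|e_3|/|e_1|)^p\le\exp(\ell^3)$. ∎

## 3. Contacts between clusters

### 3.1. A square-root bound

Two distinct clusters cannot come close to each other in many places. For distinct $r$-clusters $A,B$, let
$$m_r(A,B)=\#\{(x,y)\in A\times B:\ |x-y|<3r\}.$$

**Theorem 3.1.** *Let $W_r\subset K_n$, $r\in\mathcal R$, be deterministic Borel sets. The following holds w.o.p. For every $r\in\mathcal R$ and all distinct $r$-clusters $A,B$ with $A^r\cap B^r\cap K_n\subset W_r$,*
$$m_r(A,B)^2\preceq1+\mathrm{vol}(A^r\cap W_r).$$

The proof is in Appendix A. The choice $W_r=K_n$ gives $m_r(A,B)^2\preceq\#A$. A smaller set will be used in the plane.

**Definition 3.2.** A *double contact* is a quadruple $(a,b,a',b')$ of sample points such that, for some $r\le\ell$, the points $a,b$ lie in one $r$-cluster, the points $a',b'$ lie in another, and $|a-a'|,|b-b'|\le\frac52r$. We allow $a=b$ and $a'=b'$. An *anchor* is either a double contact or a pair $(a,b)$ of sample points with $|a-b|\le\ell$.

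The two clusters of a double contact are first united by a merge of some length $\tau\ge r$. We say that this merge *closes* the double contact. In a regular sample, a merge $(A,B)$ of length $\tau\ge r_0$ closes at most
$$2\,m_{r'}(A,B)^2 \tag{6}$$
double contacts, where $r'\in\mathcal R$ is associated with $\tau$ by (5).

**Corollary 3.3.** *In a sample of size $n$, $n-1$ or $n-2$, the expected number of anchors is $\preceq n$.*

*Proof.* There are never more than $2n^4$ anchors, so we may assume regularity and the conclusion of Theorem 3.1. By (R1) there are $\preceq n$ pairs. By (R3), merges of length below $r_0$ close $\preceq n$ double contacts. By (6), Theorem 3.1 and (4), the other merges close $\preceq\sum_{\text{merges}}\#A\preceq n$. ∎

### 3.2. From triangles to anchors

The next lemma deals with the dependence between edge lengths. A *shell* is the region between two concentric spheres whose radii are $O(\ell)$ and have ratio $e^{O(\varepsilon)}$. Its volume is $\preceq\varepsilon$.

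**Lemma 3.4.** *To each $\varepsilon$-triangle one can assign one or two ends of $e_2,e_3$, called its deleted points, and an anchor of the sample that remains after deleting them, with the following properties.*

1. *All ends of $e_2,e_3$ are within $3\ell$ of the set $\{a,b\}$ of the anchor.*
2. *Consider any class of anchors defined in terms of the remaining sample. Suppose that its expected size is at most $N$ in samples of size $n-1$ and $n-2$. Then the expected number of $\varepsilon$-triangles whose anchor is in the class is $\preceq\varepsilon^2N$.*

*Proof.* Let $e_1$ join the clusters $A_1,A_2$. Write the other two edges as $xa'$ and $yb'$, with $x\in A_1$, $y\in A_2$ and $a',b'\in A_3$.

*Case 1: neither $x$ nor $y$ is an end of $e_1$.* Delete $x$ and $y$. Take a simple path in $G_\tau$ from an end of $e_1$ to $x$, and let $a$ be its last point before $x$. Define $b$ from $y$ in the same way. In the remaining sample, $a$ and $b$ have connection radius exactly $\tau$. For $r$ slightly larger than $\tau$, the set $A_3$ is still a separate cluster. Since $1+e^\varepsilon\le\frac52$, the quadruple $(a,b,a',b')$ is a double contact. It determines $\tau$, and so confines $x$ and $y$ to two shells.

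*Case 2: exactly one of them, say $x$, is an end of $e_1$.* Write $e_1=xa$, with $a\in A_2$. Let $b$ be the last point before $y$ on a simple path in $G_\tau$ from $a$ to $y$. Delete $x$ and $y$. Again $(a,b,a',b')$ is a double contact. The points $a,a'$ are in different $\tau$-clusters, so $|a-a'|\ge\tau$ and
$$0\le|x-a'|^2-|x-a|^2\le3\varepsilon\tau^2\le3\varepsilon\ell\,|a-a'|.$$
Thus $x$ lies within distance $\ell$ of $a$, in a slab of width $\frac32\varepsilon\ell$. Given $x$, the point $y$ lies in a shell.

*Case 3: $e_1=xy$.* Delete $a'$ and $b'$, and take the pair $(a,b)=(x,y)$ as anchor. If $a'\ne b'$, each of them lies in a shell. If $a'=b'$, this point lies in the intersection of two shells that meet transversally, a set of volume at most $C\varepsilon^2\tau^d$.

Property 1 is clear in each case. In each case the anchor and the deleted points determine the triangle. Given the remaining sample and the anchor, the $j\in\{1,2\}$ deleted points are confined to a subset of $\mathbb R^{jd}$ of volume $\preceq\varepsilon^2$. There are at most $n^j$ choices for their indices, and their conditional density is at most $(C/n)^j$. This proves property 2. ∎

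With Corollary 3.3 we obtain, in every dimension,
$$\mathrm E\,\#\{\varepsilon\text{-triangles}\}\preceq n\varepsilon^2. \tag{7}$$

## 4. Small triangles and the constant $c_d$

### 4.1. Ties

Fix a large constant $C_0=C_0(d)$. Let $R\ge\ell$, and let $\varepsilon$ be small. A *$j$-tie of range $R$* is a set of $j$ distinct edges of length at most $2\ell$, whose lengths are within a factor $e^{C_0\varepsilon}$ of each other and whose ends form a set of diameter at most $R$. In expressions $R^C$, the exponent depends only on $d$.

**Lemma 4.1.** *Let $U\subset\mathbb R^d$ be a Borel set.*

1. *The vertex configurations that form a 3-tie with a vertex in $U$ have Lebesgue measure at most $\mathrm{vol}(U)R^C\varepsilon^2$.*
2. *For 4-ties the bound is $\mathrm{vol}(U)R^C\varepsilon^{5/2}$.*
3. *For 3-ties whose lengths are within a factor $e^{C_0\varepsilon}$ of a prescribed number, the bound is $\mathrm{vol}(U)R^C\varepsilon^3$.*

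*The same bounds hold for the expected numbers of such ties in $\mathcal P$, and in samples of size at most $2n$.*

*Proof.* By translation invariance, it does not matter which vertex is required to lie in $U$. Place one edge $xy$ first, choosing it on the cycle if the edges contain one, and call its length $\tau$. In part 3 this costs a factor $\varepsilon$.

Place the other vertices one at a time. A vertex that starts a new component ranges over a volume $CR^d$. A vertex attached by one edge lies in a shell. A vertex that completes a 3-cycle lies in a set of volume $C\varepsilon^2\tau^d$. This covers every graph except the 4-cycle $xyzw$.

For the 4-cycle, $z$ lies in a shell about $y$. The vertex $w$ lies in a shell about $x$, and also in a slab of width $C\varepsilon\tau^2/|x-z|$. A slab of width $s$ contains a fraction at most $C\sqrt{s/\tau}$ of a sphere of radius comparable to $\tau$. So $w$ ranges over a volume at most $C\varepsilon^{3/2}\tau^d\sqrt{\tau/|x-z|}$. The last factor has bounded average over the shell of $z$, because $d\ge2$.

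The statement on expectations follows because the intensity is bounded. ∎

### 4.2. Counting small triangles

Let $k\ge1$. A triangle is *$k$-small* if at least two of its clusters have at most $k$ points, and in each of its clusters the two ends are joined by a path of at most $k$ steps in $G_\tau$.

Whether three given edges form a $k$-small triangle is decided by the points within $(k+1)\ell$ of their ends. If they do, this region has diameter at most
$$R=10k\ell.$$
For a Borel set $D\subset\{0<u<v\le\varepsilon\}$, let $M_k(D)$ be the number of $k$-small $\varepsilon$-triangles with gaps in $D$. Write $|D|$ for the area of $D$.

**Theorem 4.2.** *There are numbers $\kappa_k$, depending only on $d$ and $k$ and non-decreasing in $k$, with $0<\kappa_k\le Ck^{2d}$, such that the following holds for every sufficiently small $\gamma>0$.*

1. *Uniformly in $k\le n^\gamma$, in $n^{-1}\le\varepsilon\le n^{-\theta/2}$ and in $D$,*
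$$\mathrm EM_k(D)=n\,|D|\,\kappa_k+O(n^{1-\gamma}\varepsilon^2).$$
2. *If moreover $k=n^\gamma$ and $\varepsilon\preceq n^{-1/2}$, then the total variation distance between $M_k(D)$ and a Poisson variable with the same mean tends to zero.*

The proof, and the formula (12) for $\kappa_k$, are in Appendix B. The density $f$ drops out because the gaps and the property of being $k$-small are invariant under dilation. In view of (2), we define
$$c_d=\frac{\pi^2}{12}\lim_{k\to\infty}\kappa_k\in(0,\infty].$$

### 4.3. Small triangles and geodesic edges

Let $n^\theta\le p\le n$ and $\varepsilon=\ell^3/p$. Let $D_p$ be the part of the region (1) with $v\le\varepsilon$. By (2),
$$|D_p|=(\pi^2/12+o(1))\,p^{-2}. \tag{8}$$
Let $L_k$ be the number of $\varepsilon$-triangles that are not $k$-small.

**Lemma 4.3.** *Let $k=n^\gamma$ with $\gamma>0$ sufficiently small. There is a random variable $Y\ge0$ with $\mathrm EY=o(n/p^2)$, uniformly in $p$, such that*
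$$M_k(D_p)-Y\le Z_n(p)\le M_k(D_p)+L_k+Y.$$

*Proof.* For small $\gamma$ we have $nR^C\varepsilon^{5/2}=o(n/p^2)$. By Lemma 4.1, we may therefore count in $Y$ every triangle that is part of a 4-tie of range $R$. We also add $n^2$ to $Y$ if the sample is not regular.

*Lower bound.* Take a triangle counted by $M_k(D_p)$ that is not part of a 4-tie. Divide the sample into three sets: two clusters of the triangle with at most $k$ points each, and the rest. The only edges of length at most $|e_3|$ between these sets are $e_1,e_2,e_3$. So any path between the ends of $e_3$ that avoids $e_3$ uses either a longer edge or both of $e_1,e_2$.

By (1), $e_3$ is a geodesic. It is not in $T$, being the longest edge of a cycle. Two such triangles cannot share $e_3$, since they would produce a 4-tie.

*Upper bound.* Let $e_3$ be a geodesic edge outside $T$, and take the triangle of Lemma 2.4. We may assume that it is $k$-small and not part of a 4-tie. Let $e_0$ be the third longest edge of the tree path, and put $|e_0|=0$ if there is none.

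Suppose first that $|e_0|\ge e^{-\varepsilon}|e_1|$. Let $S$ be the set of ends of $e_1,e_2,e_3$. The edge $e_0$ does not meet $S$, as there is no 4-tie. Removing $S$ from the tree path leaves a subpath whose longest edge is $e_0$ and whose two ends are within $\ell$ of $S$. Thus $|e_0|$ is the connection radius of these two points in $\mathcal X\setminus S$.

Now fix the indices of $S$ and condition on the other points. Each pair of them at distance at most $2R$ prescribes one length, and one ball of radius $2R$ containing $S$. The expected number of such pairs is at most $CnR^d$. By part 3 of Lemma 4.1, the expected number of triangles of this kind is at most $nR^C\varepsilon^3$. We count them in $Y$.

Suppose next that $|e_0|<e^{-\varepsilon}|e_1|$. Since $e_3$ is a geodesic,
$$e^{-pu}+e^{-pv}\ge1-ne^{-p\varepsilon}\ge1-1/n .$$
Here $e^{-pu}\ge1/3$. So for each $v\le\varepsilon$, the values of $u$ that satisfy this inequality but not (1) fill an interval of length at most $3/(np)$. By Theorem 4.2 and the bound $\kappa_k\le Ck^{2d}$, the triangles with such gaps have expected number $o(n/p^2)$, and we count them in $Y$. All the remaining triangles are counted by $M_k(D_p)$. ∎

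## 5. Large triangles and percolation

The proof of Corollary 3.3 allows every dyadic range of cluster sizes to contribute about equally. To show that large clusters contribute less, we need information on the percolation transition.

Take a homogeneous Poisson process of intensity $\mu$, keep only its points in $\mathbb B(0,\rho+1)$, and form the graph $G_1$. Define two events:

- $\mathrm{Arm}_\rho$: some cluster meets both $\mathbb B(0,1)$ and the complement of $\mathbb B(0,\rho)$;
- $\mathrm{Two}_\rho$: two distinct clusters each meet both $\mathbb B(0,\sqrt\rho)$ and the complement of $\mathbb B(0,\rho)$.

**(H)** There is $\delta\in(0,1]$ such that, for all large $\rho$ and every $\mu>0$,
$$P_\mu(\mathrm{Arm}_\rho)\le\rho^{-\delta}\qquad\text{or}\qquad P_\mu(\mathrm{Two}_\rho)\le\exp(-\rho^\delta).$$

In words, at every intensity long clusters are either sparse or locally unique.

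**Theorem 5.1.** *Hypothesis (H) is true for $d=2$.*

This follows from the theory of crossing probabilities by standard arguments, which are given in Appendix C. We expect (H) to hold in every dimension, but do not prove it for $d\ge3$. For lattice bond percolation, Feng (2026) obtained polynomial decay of the critical one-arm probability in these dimensions. That result does not cover the continuum statement (H).

**Theorem 5.2.** *Assume (A) and (H). For every sufficiently small $\gamma>0$ there is $\eta>0$ such that, with $k=n^\gamma$, for large $n$ and all $\varepsilon\le1/3$,*
$$\mathrm EL_k\le n^{1-\eta}\varepsilon^2 .$$

The proof is in Appendix D.

**Corollary 5.3.** *If (H) holds, then $c_d<\infty$.*

*Proof.* Take $\varepsilon=n^{-1/2}$, $D=\{0<u<v\le\varepsilon\}$ and $k=n^{\gamma/2}$. Then $n|D|=1/2$ and $M_{k^2}(D)-M_k(D)\le L_k$. Theorems 4.2 and 5.2 give
$$\kappa_{k^2}-\kappa_k\le C(n^{-\eta}+n^{-\gamma}).$$
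Along $n=2^{2^j}$ the left side telescopes and the right side is summable. ∎

## 6. Choosing $\alpha$

### 6.1. Proofs of Theorems 2.1 and 2.2

Take $\varepsilon=\ell^3/p$ and $k=n^\gamma$ with $\gamma$ small, and write $M=M_k(D_p)$. By (8) and Theorem 4.2,
$$p^2\,\mathrm EM/n\to c_d\in(0,\infty],\quad\text{uniformly for } n^\theta\le p\le n. \tag{9}$$

*Proof of Theorem 2.1.* The upper bound on $\mathrm EZ_n(p)$ follows from Lemma 2.4 and (7). Irregular samples contribute a negligible amount, because $Z_n\le n^2$. The lower bound follows from Lemma 4.3 and (9).

For $p=t\sqrt n$, Lemma 4.3 and part 2 of Theorem 4.2 give
$$P(p_n^*<p)=P(Z_n(p)=0)\le P(M=0)+P(Y\ge1)=\exp(-\mathrm EM)+o(1).$$
By (9) the right side tends to $\exp(-c_d/t^2)$. Letting $t\downarrow0$ gives the lower bound on $p_n^*$. The upper bound on $p_n^*$ is Markov's inequality at $p=\sqrt n\,\ell^C$. ∎

*Proof of Theorem 2.2.* By Theorem 5.1 we may assume (H). Then $c_d<\infty$ by Corollary 5.3. Lemma 4.3 and Theorem 5.2 give $\mathrm E|Z_n(p)-M|=o(n/p^2)$, uniformly in $p$.

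Statement 1 now follows from (9), and statement 2 from part 2 of Theorem 4.2. Statement 3 follows because $\{p_n^*<p\}=\{Z_n(p)=0\}$ and the limit is continuous in $t$. ∎

### 6.2. Consequences for intrinsic means

If a metric graph has a cycle, its shortest cycle is isometrically embedded. Equal masses at two opposite points of that cycle then have at least two intrinsic means. So $\alpha<\alpha_n^*$ is necessary, as well as sufficient, for every distribution on $G^*_\alpha$ to have a unique mean.

Under (A), Theorem 2.1 shows that this guarantee fails with probability tending to one whenever $\alpha\le0$ and $|\alpha|=o(\sqrt n)$. In particular it fails for every fixed $\alpha\le0$, although a given sample may still have a unique mean. In the plane, the guarantee holds with limiting probability $q\in(0,1)$ at
$$\alpha=-\sqrt{c_2\,n/\log(1/q)},$$
for every density satisfying (A).

## 7. Conclusion

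For a positive Lipschitz density on a convex body, the empirical geodesic graph becomes CAT(0) at $|\alpha|=n^{1/2+o(1)}$ in every dimension $d\ge2$. In the plane, its last cycles come from independent local ties between three edges, and the threshold has a distribution-free Fréchet limit. To first order, the planar threshold therefore carries no information about the density, not even its number of modes.

For $d\ge3$, the removal of the logarithmic factor and the limit law remain conditional on (H). Densities with unbounded support, such as the Gaussian, are not covered, and we have not evaluated $c_2$ numerically.

## Appendix A. Proof of Theorem 3.1

It is enough to treat $\mathcal P$. Partition space into cubes of diameter less than $r_0/2$. There are $O(n)$ that meet $K_n$.

*Exploring a cluster.* Fix $r\in\mathcal R$, a cube $Q$ and a Borel set $W$. Reveal the points in $Q$. Then repeatedly choose a revealed point $x$ not chosen before, and reveal the points in $\mathbb B(x,r)$. If $Q$ is occupied, the procedure ends with one $r$-cluster $A$ as the revealed points and $A^r$ as the revealed region.

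Let $N_i$ be the number of points, and $V_i$ the $\Lambda$-measure, of the part of $W$ revealed after $i$ steps. Each step reveals a region determined by the earlier steps. Therefore
$$\exp\{\xi N_i-(e^\xi-1)V_i\}$$
is a martingale with mean one.

Let $|\xi|\le1$. By Fatou's lemma and Markov's inequality, the final values satisfy
$$\xi(N-V)\le\xi^2V+\ell^3$$
with probability at least $1-\exp(-\ell^3)$. Apply this to all $\xi=\pm2^{-j}$ with $0\le j\le\log_2n$, and choose $|\xi|$ comparable to $(1+V)^{-1/2}$. We obtain
$$\big|\#(A\cap W)-\Lambda(A^r\cap W)\big|\preceq\sqrt{1+\Lambda(A^r\cap W)}. \tag{10}$$

Suppose that a cluster $B$ has been explored first. The points outside $B^r$ still form a Poisson process, and its clusters are the other clusters of $\mathcal P$. So (10) also holds for $A\ne B$ when $W$ is determined by $B$ and is disjoint from $B^r$.

There are at most $n^C\exp(\ell^2)$ choices of $r$, $\xi$ and two starting cubes. Hence, w.o.p., (10) holds for all $r\in\mathcal R$, all distinct $r$-clusters $A,B$, and each of the sets
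$$W_r,\qquad W_r\setminus B^r,\qquad B^s\setminus B^r\quad\big(s=\tfrac32r,\ 2r,\ \tfrac52r\big).$$

*Direct contacts.* Put $N(s)=\#(A\cap B^s)$ and $V(s)=\Lambda(A^r\cap B^s)$. Since $A$ does not meet $B^r$, the sets $W_r$ and $W_r\setminus B^r$ contain the same points of $A$. Subtract the two corresponding cases of (10), and use $A^r\cap B^r\cap K_n\subset W_r$. This gives
$$V(r)\preceq\sqrt{1+\mathrm{vol}(A^r\cap W_r)}. \tag{11}$$

*More distant contacts.* For $s\in\{\frac32r,2r,\frac52r\}$, the case $W=B^s\setminus B^r$ of (10) gives
$$V(s)-V(r)\preceq1+N(s).$$

In the other direction, let $s\ge r$, and let $x\in A$ and $y\in B$ satisfy $|x-y|<s+r/2$. Let $z$ be the point of the segment $[x,y]$ at distance $3r/4$ from $x$. Then $z\in K_n$, and $\mathbb B(z,r/4)\subset A^r\cap B^s$. By (3), this ball has $\Lambda$-measure at least $c$.

Choose one such ball for each $x\in A\cap B^{s+r/2}$. By (R1), each point of space lies in $\preceq1$ of them. Hence
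$$N(s+r/2)\preceq V(s).$$
Alternating the last two displays yields $N(3r)\preceq1+V(r)$. Finally $m_r(A,B)\preceq N(3r)$ by (R1), and (11) completes the proof. ∎

## Appendix B. Proof of Theorem 4.2

Write $M=M_k(D)$, and let $M'$ be the same count for $\mathcal P$.

*Passing to the Poisson process.* Realise $\mathcal X$ and $\mathcal P$ as the first $n$ and the first $N$ terms of one independent sequence, where $N$ is Poisson with mean $n$. We may ignore the event $N>2n$.

If a triangle is counted in only one of the two samples, then one of the $|N-n|$ extra points is within distance $R$ of it, possibly as an end. In the larger sample, the expected number of pairs consisting of a 3-tie and a point within $R$ of it is at most $nR^C\varepsilon^2$. By exchangeability,
$$\mathrm E|M-M'|\le\sqrt n\,R^C\varepsilon^2 .$$

*Coordinates.* The labelled edges $e_1,e_2,e_3$ form one of finitely many graphs $\Gamma$, each a forest or a 3-cycle. Let $\mathbf x\in(\mathbb R^d)^j$ list its $j$ vertices. The three lengths are $\tau$, $\tau e^{v-u}$ and $\tau e^v$.

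For a forest, take as coordinates $(\tau,u,v)$, the position of one root in each component, and the directions of the edges. For a 3-cycle, take $(u,v)$, the ends of $e_1$, and the half-plane bounded by the line of $e_1$ that contains the third vertex.

Let $\mathbf y$ be the configuration obtained by setting $u=v=0$ and keeping the other coordinates. Its three edges all have length $\tau$, and $|\mathbf x-\mathbf y|\le C\varepsilon\tau$. In both cases the Jacobian is a power of $\tau$ times a function of $(u,v)$ that is smooth and positive near $(0,0)$. Hence
$$d\mathbf x=(1+O(\varepsilon))\,\sigma_\Gamma(d\mathbf y)\,du\,dv .$$
The measure $\sigma_\Gamma$ is translation invariant, and a dilation by $s$ multiplies it by $s^{jd}$.

Let $q_k(\mathbf y)$ be the probability that the three edges of $\mathbf y$ satisfy the cluster conditions of a $k$-small triangle when $\mathbf y$ is added to a Poisson process of unit intensity on $\mathbb R^d$. Here $\tau$ is unrestricted. The three edges do not belong to $G_\tau$, since their length is exactly $\tau$. Define
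$$\kappa_k=\sum_\Gamma\frac1{a_\Gamma}\int_{y_1\in[0,1]^d}q_k(\mathbf y)\,\sigma_\Gamma(d\mathbf y), \tag{12}$$
where $a_\Gamma$ is the number of automorphisms of $\Gamma$ that preserve the edge labels.

Clearly $\kappa_k$ is non-decreasing. Isolated equilateral triples show that $\kappa_1>0$. The open ball with diameter $e_1$ must be empty, so $q_k(\mathbf y)\le\exp(-c\tau^d)$. Also $q_k(\mathbf y)=0$ unless $\mathbf y$ has diameter at most $10k\tau$, and $\Gamma$ has at most three components. It follows that $\kappa_k\le Ck^{2d}$. For $k\le n$, the part of (12) with $\tau>c\ell$ is smaller than every power of $1/n$.

*The mean.* By the Mecke formula, $\mathrm EM'$ is the sum over $\Gamma$ of
$$\frac1{a_\Gamma}\int\mathbf 1\{(u,v)\in D,\ \tau\le\ell\}\,P(\mathbf x\text{ is a $k$-small triangle in }\mathcal P\cup\mathbf x)\prod_i\lambda(x_i)\,d\mathbf x .$$
Only configurations of diameter at most $R$ contribute, before and after each of the following three changes.

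First, replace $\mathbf x$ by $\mathbf y$ inside the probability. The graphs $G_\tau$ on $\mathcal P\cup\mathbf x$ and $\mathcal P\cup\mathbf y$ agree unless a fourth edge with an end in $\mathbf x$ has length within $C\varepsilon\tau$ of $\tau$. That is a 4-tie. By the Mecke formula and Lemma 4.1, the error is at most $nR^C\varepsilon^{5/2}$.

Second, replace $\lambda$ by the constant $\lambda(y_1)$ on $\mathbb B(y_1,2R)$. If this ball lies in $K_n$, the Lipschitz condition shows that the integrand changes by at most $R^Cn^{-1/d}$. The other positions of $y_1$ have volume at most $CRn^{1-1/d}$. The error is therefore at most $n^{1-1/d}R^C\varepsilon^2$.

Third, drop the Jacobian factor $1+O(\varepsilon)$ and the restriction $\tau\le\ell$. The error is at most $nR^C\varepsilon^3$.

By the scaling of $\sigma_\Gamma$, what remains is $|D|\int_{K_n}\kappa_k\lambda(y)\,dy=n|D|\kappa_k$. Altogether,
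$$\big|\mathrm EM-n|D|\kappa_k\big|\le n\varepsilon^2R^C\big(\varepsilon^{1/2}+n^{-1/d}\big).$$
This proves part 1 when $\gamma$ is small.

*Poisson approximation.* Partition space into cubes $Q$ of side $R_1=R^{C_1}$, where $C_1=C_1(d)$ is large. Let $M_Q$ count the triangles of $M'$ whose ends have their $R$-neighbourhoods inside $Q$. The variables $M_Q$ are independent. By Lemma 4.1,
$$\mathrm E\Big(M'-\sum_QM_Q\Big)\le n\varepsilon^2R^C/R_1\le n\varepsilon^2/R,\qquad\sum_Q(\mathrm EM_Q)^2\le nR_1^C\varepsilon^4 .$$

Consider two distinct triangles in one cube, with levels $\tau\le\tau'$. If $\tau'\le e^\varepsilon\tau$, their edges include a 4-tie of range $dR_1$.

If $\tau'>e^\varepsilon\tau$, all ends of the first triangle lie in a single $\tau'$-cluster. So the second triangle has an end $z$ that is not an end of the first. The point $z$ belongs to one edge of the second triangle and not to some other, because no point is on all three. Given the other ends, $z$ therefore lies in a shell.

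Lemma 4.1 now gives
$$\sum_Q\mathrm E\,M_Q(M_Q-1)\le nR_1^C\varepsilon^{5/2}.$$
If $\varepsilon\preceq n^{-1/2}$, $k=n^\gamma$ and $\gamma$ is small, then these three bounds and $\mathrm E|M-M'|$ all tend to zero. Thus $M$ differs by $o(1)$ in mean absolute value from the sum of the independent indicators $\min(M_Q,1)$. By Le Cam's inequality, that sum is within $\sum_Q(\mathrm EM_Q)^2$ of a Poisson variable in total variation. This proves part 2. ∎

## Appendix C. Proof of Theorem 5.1

Let $O$ be the union of the open discs of radius $1/2$ about the Poisson points. Its components correspond to the clusters of $G_1$. Let $\pi_{\rm long}(s)$ and $\pi_{\rm short}(s)$ be the probabilities that $O$ crosses a $4s\times s$ rectangle in the long and in the short direction.

We use Theorem 1 of Köhler-Schindler and Tassion (2023), in the following form. There is an increasing homeomorphism $\psi$ of $[0,1]$ such that, for every positively associated bond percolation measure invariant under the symmetries of $\mathbb Z^2$, and every $N\ge1$, the crossing probabilities of $[-4N,4N]\times[-N,N]$ satisfy
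$$P(\text{long direction})\ge\psi\big(P(\text{short direction})\big).$$
Apply this on the lattice $(s/2N)\mathbb Z^2$, calling a bond open when it is contained in $O$. Positive association is the Harris–FKG inequality. Since $O$ is open, the lattice crossing probabilities converge to those of $O$ as $N\to\infty$. Hence
$$\pi_{\rm long}(s)\ge\psi(\pi_{\rm short}(s))\quad\text{for all } s\text{ and }\mu.$$

Put $q(s)=1-\pi_{\rm long}(s)$ and let $s\ge2$. A $12s\times3s$ rectangle contains two $12s\times s$ strips at distance $s$, and their crossing events are independent. Each strip is crossed if a fixed number $J$ of overlapping $4s\times s$ rectangles, horizontal and vertical, are crossed in the long direction. Therefore
$$q(3s)\le(Jq(s))^2 .$$
Let $q_0=1/(2J^2)$. The annulus $F_s=[-2s,2s]^2\setminus(-s,s)^2$ is the union of four $4s\times s$ rectangles.

Suppose first that $q(s)\le q_0$ for some $s\in[2,\sqrt\rho]$. Then $q(3^js)\le2^{-2^j}$ for all $j$. Choose $j$ with $s'=3^js\in[\rho/12,\rho/4]$, so that $2^j\ge\rho^{0.3}$ for large $\rho$. Except with probability $4q(s')\le\exp(-\rho^{1/4})$, the annulus $F_{s'}$ contains a circuit in $O$ that surrounds $\mathbb B(0,\sqrt\rho)$ and lies inside $\mathbb B(0,\rho)$. The discs of any crossing cluster meet this circuit, so $\mathrm{Two}_\rho$ fails.

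Otherwise $\pi_{\rm short}(s)\le\psi^{-1}(1-q_0)<1$ for all $s\in[2,\sqrt\rho]$. A path across $F_s$ crosses one of its four rectangles in the short direction. By the Harris–FKG inequality, there is no such path with probability at least $(1-\psi^{-1}(1-q_0))^4$. These events are independent for $s=4,4^2,\ldots$ up to $\sqrt\rho$. Hence $P_\mu(\mathrm{Arm}_\rho)\le\rho^{-\delta}$ for an absolute constant $\delta\in(0,1/4]$. ∎

## Appendix D. Proof of Theorem 5.2

In Steps 1–3 the sample has size $n-1$ or $n-2$. We work on events that hold w.o.p., since their complements contribute negligibly to the expectations.

**Step 1: where long clusters can meet.** Let $\rho=n^\beta$, with $0<\beta\le1/(d(d+2))$ fixed. Call a cluster *long* if its diameter exceeds $6\rho\ell$. Call $z\in K_n$ *interior* if $\mathbb B(z,3\rho\ell)\subset K_n$.

The probability $P_\mu(\mathrm{Arm}_\rho)$ is continuous and non-decreasing in $\mu$. Let $\mu_\rho$ be the largest $\mu$ at which it is at most $\rho^{-\delta}$. Since percolation occurs at large intensities, $\mu_\rho\le C$. By (H),
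$$P_\mu(\mathrm{Two}_\rho)\le\exp(-\rho^\delta)\quad\text{for all }\mu>\mu_\rho.$$

For interior $z$ and $r\le2\ell$, let $\mathrm{Arm}(z,r)$ and $\mathrm{Two}(z,r)$ be the two events for the configuration centred at $z$ and divided by $r$. On $\mathbb B(z,3\rho\ell)$, the likelihood ratio of $\mathcal P$ to the Poisson process of constant intensity $\lambda(z)$ has second moment
$$\exp\int\frac{(\lambda(x)-\lambda(z))^2}{\lambda(z)}\,dx\le\exp\{C(\rho\ell)^{d+2}n^{-2/d}\}\le2 .$$
By the Cauchy–Schwarz inequality, each of the two events $E$ satisfies
$$P(E)\le\sqrt{2P_\mu(E)},\qquad\mu=\lambda(z)r^d. \tag{13}$$

Put $r(z)=(\mu_\rho/\lambda(z))^{1/d}$. Define deterministic sets $W_r$ and a random set $\Omega_\rho$ by
$$W_r=\{z\in K_n:\ z\text{ is not interior, or } r\le r(z)\},$$
$$\Omega_\rho=\{z\in K_n:\ z\text{ is not interior, or }\mathrm{Arm}(z,r(z))\text{ occurs}\}.$$
The set $\Omega_\rho$ does not depend on $r$, which will allow us to sum over all merges. We record three facts.

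**(a)** $\mathrm E\,\mathrm{vol}(\Omega_\rho)\le Cn\rho^{-\delta/2}$.

The non-interior points have volume at most $C\rho\ell\,n^{1-1/d}$. For interior points use (13). Under the coupling of Appendix B, replacing $\mathcal P$ by the sample changes the probability by at most $C(\rho\ell)^dn^{-1/2}$. Both corrections are smaller than the stated bound.

**(b)** If $A$ is a long $r$-cluster, then $A^r\cap W_r\subset\Omega_\rho$.

Indeed, let $z\in A^r$ be interior, with $r\le r(z)$. Then $A$ contains a path of $G_{r(z)}$ from $\mathbb B(z,r(z))$ to the complement of $\mathbb B(z,\rho\,r(z))$.

**(c)** The following holds w.o.p. for all $r\in\mathcal R$ and $z\in K_n\setminus W_r$. Any two points of $\mathbb B(z,r\sqrt\rho/2)$ that lie in long $r$-clusters are joined by a path of $G_r$ inside a ball of radius $3\rho\ell$.

To see this, take for each $r$ a 1-net of $K_n\setminus W_r$ with $O(n)$ points. By (13) and a union bound, w.o.p. the event $\mathrm{Two}(z',r)$ fails for every $r\in\mathcal R$ and every net point $z'$. Apply this to a net point within distance 1 of $z$.

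**Step 2: wide anchors.** Let $s=n^{2\beta}$ and $\rho=\sqrt s$, with $\beta$ as in Step 1. We claim that
$$\mathrm E\,\#\{\text{anchors with }|a-b|>s\}\preceq n\,s^{-\delta/4}. \tag{14}$$

Such an anchor is a double contact with $|a'-b'|>s-5\ell$. So the merge $(A,B)$ that closes it joins two long clusters. Its length is at least $r_0$ by (R3). Let $r\in\mathcal R$ be the radius given by (5).

By (c), $A^r\cap B^r\cap K_n\subset W_r$. Theorem 3.1, fact (b) and the bound $\#A\ge\rho$ then give
$$m_r(A,B)^2\preceq\sum_{x\in A}w(x),\qquad w(x)=\rho^{-1}+\mathrm{vol}\big(\Omega_\rho\cap\mathbb B(x,2\ell)\big).$$
These weights do not depend on the merge. By (R1), their total is $\preceq n/\rho+\mathrm{vol}(\Omega_\rho)$. Now (6), (4) and (a) prove (14).

**Step 3: forks.** Call a sample point $a$ an *$(s,k)$-fork* if, for some $r\le\ell$, there are two points $x,x'$ within distance $s$ of $a$ such that:

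- each of them lies in an $r$-cluster with at least $k$ points;
- their graph distance in $G_r$ is at least $k$, possibly infinite.

We claim that for every small $\gamma>0$ there is $\gamma'\in(0,\gamma)$ such that
$$\mathrm E\,\#\{(n^{\gamma'},n^\gamma)\text{-forks}\}\le n^{1-\gamma'}. \tag{15}$$

Put $k=n^\gamma$, $\rho=k^{1/(2d)}$ and $s=n^{\gamma'}=\rho^{\delta/(4d)}$. Let $a$ be an $(s,k)$-fork. By (R3) and (5) we may take $r\in\mathcal R$.

By (R1), a set of diameter at most $6\rho\ell$ contains $\preceq\sqrt k$ sample points. So the clusters of $x$ and $x'$ are long, and $x,x'$ are not joined inside any ball of radius $3\rho\ell$.

Every $z\in K_n\cap\mathbb B(x,r)$ is at distance less than $2s+2\ell<r\sqrt\rho/2$ from both $x$ and $x'$. Hence $z\in W_r$ by (c), and then $z\in\Omega_\rho$ by (b). By (3),
$$\mathrm{vol}\big(\Omega_\rho\cap\mathbb B(a,2s)\big)\ge c.$$
Summing over $a$ and using (R1), the number of forks is $\preceq s^d\,\mathrm{vol}(\Omega_\rho)$. By (a) its expectation is $\preceq ns^{-d}$. As $d\ge2$, this proves (15).

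**Step 4: triangles that are not small.** Let $k=n^\gamma$. Apply (15) to $\gamma/2$ to obtain an exponent $\gamma_1$, and then to $\gamma_1/4$ to obtain $\gamma_2<\gamma_1$. Put $s=n^{\gamma_2/(2d)}$.

Take an $\varepsilon$-triangle that is not $k$-small, and suppose that its anchor in Lemma 3.4 has $|a-b|\le s$. We show that $a$ is a fork of the remaining sample.

Suppose first that two of the three clusters have more than $n^{\gamma_1/2}$ points. Deleting a point splits a cluster into at most $3^d$ pieces, because neighbours of that point in different pieces are at least $\tau$ apart. So each of the two clusters leaves a piece with at least $n^{\gamma_1/4}$ points. Every piece contains an end of $e_2$ or $e_3$, or a neighbour of a deleted point. By Lemma 3.4 it comes within $s+4\ell$ of $a$. Hence $a$ is an $(n^{\gamma_2},n^{\gamma_1/4})$-fork.

Suppose instead that two of the clusters have at most $n^{\gamma_1/2}\le k$ points. Then all ends of the triangle are within $C\ell n^{\gamma_1/2}$ of $a$. Since the triangle is not $k$-small, the two ends in the third cluster are at graph distance more than $k$. The interior of a shortest path between them contains no deleted point. Its first and last points show that $a$ is an $(n^{\gamma_1},n^{\gamma/2})$-fork.

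By (R1), a given point $a$ belongs to $\preceq s^d$ anchors with $|a-b|\le s$. So by (14) and (15), the triangles counted by $L_k$ have their anchors in a class whose expected size is
$$\preceq n\,s^{-\delta/4}+s^dn^{1-\gamma_2}=n\,s^{-\delta/4}+n^{1-\gamma_2/2}.$$
Lemma 3.4 now gives $\mathrm EL_k\le n^{1-\eta}\varepsilon^2$ for some $\eta>0$. ∎
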